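# Universal Rates for Interactive Learning with a Reading Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a learner may ask a domain expert anything, but pays for every example that the expert has to look at. Does interaction still speed up learning? Hanneke, Karbasi, Moran and Velegkas showed that binary queries give exponential learning curves on every class without an infinite VCL tree. Their queries, however, concern as many examples as a passive learner would have had labeled. We study the error as a function of the number $n$ of examples shown to the expert, and allow any conversation of bounded length for free. For every class over a countable domain, we prove that the optimal universal rate is arbitrarily fast, $e^{-n}$, $o(1/n)$, or arbitrarily slow. The exponential regime is delimited by a new parameter, the *opaque star number*, which refers to no particular type of query. Halfspaces keep their exponential rate, while a class of VC dimension two loses it under every form of conversation. Behind this is a gap theorem: to label a pool of $m$ examples, the expert must read either $O(\log m)$ of them or nearly all of them.

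## 1 Introduction

The usual case for interactive learning is that unlabeled data is cheap and an expert's attention is not. A hospital can store millions of scans, but a radiologist can examine only a few. The most general model of this situation lets the learner put $n$ arbitrary yes/no questions to an expert who knows the target concept. Hanneke, Karbasi, Moran and Velegkas [HKMV22] determined the optimal learning curves in this model, within the distribution-dependent framework of universal learning [BHM+21]. They found that every class with passive rate $1/n$ has interactive rate $e^{-n}$.

Their learner reaches error $\varepsilon$ by drawing a pool of order $1/\varepsilon$ examples and running a binary search over its labelings. The questions are few, but they are about the whole pool. The radiologist is still handed as many scans as she would have labeled for a passive learner. We ask whether this is avoidable. *For which classes does some form of interaction make the error decay exponentially in the number of examples that the expert reads?*

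Earlier work treats one type of query at a time. For label queries, the star number governs uniform rates [HY15] and star trees govern universal rates [HKMV24]. For a fixed family of queries that each involve a few examples, the inference dimension decides between logarithmic and linear query complexity [KLMZ17]. A lower bound in these theories leaves open that a cleverer family does better, as comparisons do for halfplanes. Bounding the VC dimension of the query family [KMT24] does not limit how many examples a question concerns. The model closest in form to ours is that of [KLMY19], where sending an example has unit cost. There both parties hold labeled samples, whereas here one holds a concept and the other holds unlabeled data.

Our main result is a characterization that quantifies over all such forms of interaction at once. The four rates that occur are those known for label queries [HKMV24]. The exponential regime, however, lies strictly between the one for label queries and the one for unrestricted queries. In particular, for some VC classes the exponential rate of [HKMV22] can only be obtained by showing the expert exponentially many examples.

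**Reading vs. Talking.** With budget $n$, the learner may show the expert $n$ of his examples. The two may also exchange $b(n)$ bits, with any meaning they agree on, and they may share random coins. The function $b$ is arbitrary: it may be a tower of exponentials. It only has to be fixed before the data is drawn, since otherwise the learner could spell out his examples instead of showing them. The model includes label queries, comparisons, rankings, and explanations of bounded length. The lower bounds of [HKMV22] count answer bits, so they do not apply to it.

### 1.1 Main Results

Let $\mathcal X$ be a countable domain and let $\mathbb H\subseteq\{0,1\}^{\mathcal X}$ be nonempty. Write $\overline{\mathbb H}$ for its closure under pointwise limits. An *instance* is a pair $(h,\mu)$, where $h\in\overline{\mathbb H}$ and $\mu$ is a distribution on $\mathcal X$. By compactness, the laws of $(x,h(x))$ with $x\sim\mu$ are exactly the realizable distributions.

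The expert knows $h$, and the learner has an i.i.d. stream from $\mu$. We write $e_n=e_n(h,\mu)$ for the expected error of his classifier at budget $n$. Appendix A.1 gives the formal model.

**Definition 1.** The class $\mathbb H$ *forces* a positive function $R$ if every learner has an instance with $e_n>R(n)$ for infinitely many $n$. Constants in the upper bounds below may depend on the instance.

- $\mathbb H$ has *arbitrarily fast rates* if for every positive $R$, some learner has $e_n=O(R(n))$ on all instances.
- $\mathbb H$ has *optimal rate $e^{-n}$* if some learner has $e_n\le Ce^{-cn}$ on all instances, and $\mathbb H$ forces $e^{-c'n}$ for some $c'>0$.
- $\mathbb H$ has *optimal rate $o(1/n)$* if some learner has $e_n=o(1/n)$ on all instances, and $\mathbb H$ forces every $R=o(1/n)$.
- $\mathbb H$ requires *arbitrarily slow rates* if it forces every $R=o(1)$.

**Theorem 1.** *Every class over a countable domain satisfies exactly one of the four cases of Definition 1.*

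To say which case holds, we need an obstruction that defeats every kind of question. For $x\in\mathcal X^k$, let $x_{-i}$ be $x$ with its $i$-th entry deleted. For a class $K$, an *$i$-blind test* is a set of the form
$$\{(h,x)\in K\times\mathcal X^k:\ x\in A,\ (h,x_{-i})\in B\},$$
where $A$ and $B$ are arbitrary. The learner can check the first condition, and the expert can check the second without reading $x_i$.

**Definition 2.** An *opaque star* of size $k$ and bias $\eta$ in $K$ consists of a label $y$ and finitely supported distributions $D_0,\dots,D_k$ on $K\times\mathcal X^k$ such that, for every $i\in[k]$:

- $h(x_i)=y$ with probability one under $D_0$;
- $h(x_i)\ne y$ with probability one under $D_i$;
- $|D_0(E)-D_i(E)|\le\eta$ for every $i$-blind test $E$.

The *opaque star number* $\mathrm{os}(K)$ is the supremum of the $k$ for which $K$ has an opaque star of size $k$ and bias $1/k$. It is $0$ if there is no such $k$.

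In an ordinary star set, any one label can be flipped without changing the other labels. In an opaque star, it can be flipped with almost no effect on any short conversation about the other examples.

**Definition 3.** Consider a rooted tree without leaves, whose root has depth $1$. Each node $v$ carries a finite set $S_v\subseteq\mathcal X$ and a set $F_v$ of labelings of $S_v$, and has one outgoing edge for each member of $F_v$. Suppose that the labelings along every finite path from the root are realized together by some $h\in\mathbb H$. The tree is

- an *infinite Littlestone tree* if every node has $|S_v|=1$ and $|F_v|=2$;
- an *infinite VCL tree* if every node of depth $d$ has $|S_v|=d$ and $|F_v|=2^d$;
- an *infinite opaque tree* if every node of depth $d$ has $\mathrm{os}(F_v)\ge d$.

The first two notions are from [BHM+21].

**Theorem 2.** *Let $\mathbb H$ be a class over a countable domain.*

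- *If $\mathbb H$ has no infinite Littlestone tree, it has arbitrarily fast rates.*
- *If it has an infinite Littlestone tree but no infinite opaque tree, its optimal rate is $e^{-n}$.*
- *If it has an infinite opaque tree but no infinite VCL tree, its optimal rate is $o(1/n)$.*
- *If it has an infinite VCL tree, it requires arbitrarily slow rates.*

*The upper bounds hold with $b(n)=n$, and the lower bounds hold for every $b$.*

The hypotheses are exhaustive and the conclusions are mutually exclusive, so Theorem 1 follows. The upper bounds in the first and third cases are already known, with label queries [HKMV22, HKMV24]. The exponential upper bound and the three lower bounds are new. The proofs are in Appendices B–E.

The boundary between the second and third cases comes from a statement about finite pools, which holds over any domain.

**Theorem 3.** *Let $K$ be a class and let $0<\gamma<1/2$. Consider conversations that, for every $h\in K$ and $x\in\mathcal X^m$, recover all of $h(x_1),\dots,h(x_m)$ with probability at least $1-\gamma$.*

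- *If $\mathrm{os}(K)<\infty$, then $C\log(m/\gamma)$ shown examples and bits suffice, where $C$ depends only on $\mathrm{os}(K)$.*
- *If $\mathrm{os}(K)=\infty$, then at least $(1-2\gamma)m$ examples must be shown in the worst case, whatever the bound on the number of bits.*

**Reading Budgets vs. Query Budgets.** Every VC class is learnable at rate $e^{-n}$ when only answers are counted. This fails when reading is counted.

**Corollary 1.** *There is a class of VC dimension two whose optimal rate is $o(1/n)$. Even if budget $n$ permits showing $s(n)=e^{o(n)}$ examples, no learner for this class has $e_n\le Ce^{-cn}$ on all instances.*

### 1.2 Examples

**Example 1** (Finite inference dimension). Suppose $\mathbb H$ has finite inference dimension for some query family with boundedly many queries on each set of a given size. Then $\mathrm{os}(\mathbb H)<\infty$ by Lemma 3, so $\mathbb H$ has no infinite opaque tree. This covers all classes of finite star number.

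**Example 2** (Halfspaces). Halfspaces over $\mathbb Q^d$ have finite opaque star number (Appendix A.2). They contain thresholds over $\mathbb Q$, so they have an infinite Littlestone tree, and their optimal rate is $e^{-n}$.

For $d\ge2$ they also have an infinite star tree. Indeed, any nonempty open set of halfplanes can strictly cut off, one at a time, the points of a sufficiently flat convex arc. Label queries therefore give only $o(1/n)$ in the model of [HKMV24].

**Example 3** (A tree of finite planes). Give each node of depth $d$ its own copy of the plane $\mathbb F_q^2$, with $q=4^d$, and one outgoing edge for each non-vertical line. Let $\mathcal X$ be the disjoint union of these planes. Each infinite branch defines a concept, namely the indicator of the union of its lines. By Lemma 2, the tree is an infinite opaque tree for this class.

The VC dimension is two. Points in incomparable nodes are never both positive. If $x'$ lies strictly below $x$, then $h(x')=1$ determines $h(x)$. So a shattered set lies in one plane. There, two positive points determine the line, which rules out shattering three points. Two points with distinct first coordinates are shattered.

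### 1.3 Techniques

**Duality.** A minimax argument turns the absence of opaque stars into randomized questions that certify the labels of unread examples. It is modeled on the duality between discrepancy and margin [LS09]. We combine it with the symmetrization argument of [KLMZ17] and with multiplicative weights [LW94].

**Locking.** A Baire category argument splits $\overline{\mathbb H}$ into countably many pieces on which a universal guarantee becomes uniform. It is a distributional analogue of the locking sequences of [BB75].

**Discrepancy and Ramsey Theory.** Our opaque stars come from point–line incidences over finite fields. The same incidences obstruct distality in model theory [CS18], which can be viewed as a deterministic relative of our setting. For thresholds, we use Ramsey's theorem as in [ALMM19], and Hilbert's inequality as in the study of triangular truncation [KP70].

## 2 Overview of the Proofs of the Main Result

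**Exponential Rates.** If there is no infinite opaque tree, then $\overline{\mathbb H}$ is a countable union of classes of finite opaque star number. The expert first names a piece $K$ that contains her concept. Fix $k>\mathrm{os}(K)$. For each label $y$ and position $i$, duality gives a *certificate*
$$\psi_i^y(h,x)=\mathbb E\big[\xi\,\mathbf 1_A(x)\,\mathbf 1_B(h,x_{-i})\big]-c_i^y, \tag{1}$$
where $(\xi,A,B)$ is a random $i$-blind test with a sign $\xi\in\{\pm1\}$.

A positive value proves that $h(x_i)=y$. Among any $k$ examples with label $y$, one has a certificate of value at least $1/k^2$. The expert's factor in (1) does not involve $x_i$, so one batch of answers lets the learner estimate certificates for every example in his pool. Figure 1 repeats this step, shifting weight to the examples that remain uncertified.

---

**LabelPool.** The input is a pool $x_1,\dots,x_m$ and a number of rounds $T$. Set $\ell=64k$, and let $J=J(k)$ be a large constant.

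1. Give every index weight $1$.
2. Repeat $T$ times:
   - Draw $\ell$ indices independently in proportion to the weights. Show the corresponding examples $t_1,\dots,t_\ell$.
   - For each $y$, each $i\in[k]$, and each ordered $(k-1)$-tuple $u$ of distinct elements of $[\ell]$, use the shared coins to draw $J$ fresh copies of the random test of $\psi_i^y$. The expert sends $\mathbf 1_B(h,t_u)$ for each copy.
   - For each index $j$ and each $(y,i,u)$, average over these copies to estimate $\psi_i^y$ on the tuple formed by inserting $x_j$ into position $i$ of $t_u$.
   - Vote $y$ on $j$ if $y$ is the only label with an estimate of at least $1/(2k^2)$. Otherwise abstain on $j$ and multiply its weight by $16$.
3. For each index, output a label with the most votes.

---

Figure 1: Labeling a pool from a few shown examples.

**Lower Bounds.** Suppose a learner eventually beats $R$ on every instance. For each target, Baire's theorem gives a ball of marginals on which he beats $R$ from a common budget onward. Any pool can be mixed into the center of this ball. The center can be taken to have finite support, so its examples can be named with boundedly many bits.

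This turns the learner into a pool-labeling protocol on each of countably many pieces of $\overline{\mathbb H}$. An infinite tree ensures that one piece has infinite Littlestone dimension, opaque star number, or VC dimension. For such a piece, we show that boundedly many bits cannot replace reading.

## 3 Conclusion and Future Directions

Charging for what the expert reads splits the exponential regime of interactive learning in two, and opaque trees mark the division. Allowing more than $n$ bits of conversation never changes the optimal rate.

Two questions remain. The first concerns uncountable domains. Our lower bounds transfer to the Polish domains of [HKMV22] by restriction to the points of a tree, but our exponential upper bound uses countability. The second concerns shared randomness: we do not know whether a finite opaque star number implies the deterministic condition of Lemma 3.

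## A Omitted Details from Section 1

### A.1 Formal Definition of the Setting

In a *conversation*, the expert holds a concept $h$ and the learner holds a sequence $x$ of examples. Both know a random seed $r$, which is independent of the data and contains all coins.

At each step the learner shows a term of $x$, sends a bit, requests a bit, or stops with an output. His choice is a function of $r$, $x$ and the earlier steps. The expert sees the value of a shown term but not its index. Each bit she sends is a function of $r$, $h$ and what she has observed: the types of the earlier steps, the bits, and the shown examples.

For each fixed $h$ the rules are measurable. The numbers of bits and of shown examples have finite bounds that hold for all inputs. If the expert holds extra information, such as real-valued scores, we can fix one choice of it for each $h$, so our lower bounds still apply.

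A *learner* specifies, for each $n$, a conversation on the i.i.d. stream that shows at most $n$ examples and outputs a classifier. He draws terms one at a time and acts only on those already drawn. On every instance he draws finitely many almost surely, but no bound is imposed.

A *pool protocol* $\Pi$ is a conversation on $x\in\mathcal X^m$ whose output is a guess for $(h(x_1),\dots,h(x_m))$. Let $\mathrm{fail}(\Pi,K)$ be the supremum, over $(h,x)\in K\times\mathcal X^m$, of the probability that some label is wrong. Let $\mathrm{err}(\Pi,K)$ be the supremum of the expected number of wrong labels. Thus $\mathrm{fail}\le\mathrm{err}$.

The *record* of a run of $\Pi$ lists its steps, including the output, with each shown example replaced by its index. Records have finitely many possible initial segments. We denote their number by $N=N(\Pi)$.

**Lemma 1.** *Fix the seed, an index $i$, and an initial segment $\rho$ of a record. Suppose that no expert bit in $\rho$ comes after a showing of $i$. Then the inputs $(h,x)$ whose record begins with $\rho$ form an $i$-blind test.*

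*Proof.* The record begins with $\rho$ if and only if, at each step of $\rho$, each party acts as $\rho$ prescribes given the preceding steps. For the learner, this is a condition on $x$. For the expert, it is a condition on $h$ and the examples shown before her last bit, and hence on $(h,x_{-i})$. ∎

### A.2 Opaque Stars

Deleting a coordinate and its distribution from an opaque star leaves an opaque star of the same bias, because blind tests pull back to blind tests. So $\mathrm{os}(K)=\infty$ if and only if $K$ has opaque stars of every size and every positive bias.

The parameter is monotone under inclusion, and
$$\mathrm{os}(K)=\sup\{\mathrm{os}(K|_S):S\subseteq\mathcal X\text{ finite}\}. \tag{2}$$
For one direction, restrict the concepts of a star to the finitely many points that it uses. For the other, choose an extension in $K$ of each member of $K|_S$. Blind tests pull back under both maps.

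**Lemma 2.** *The class $L_q$ of non-vertical lines in $\mathbb F_q^2$ has an opaque star of size $k$, label $0$ and bias $k/q+q^{-1/2}$. Hence $\mathrm{os}(L_q)\ge k$ when $q\ge4k^2$, and every class of finite opaque star number has finite VC dimension.*

*Proof.* Under $U$, let $h,x_1,\dots,x_k$ be independent and uniform. Let $D_0$ be $U$ conditioned on all labels being $0$, and let $D_i$ be $U$ conditioned on $h(x_i)=1$. Each label is $1$ with probability $1/q$, so $|D_0(E)-U(E)|\le k/q$ for every event $E$.

The density of $D_i$ with respect to $U$ is $q\,h(x_i)$. Once $x_{-i}$ is fixed, an $i$-blind test $E$ has the form $\{x_i\in A',\,h\in B'\}$. So $D_i(E)-U(E)$ is an average of terms
$$\mathbb E_h\Big[\mathbf 1_{B'}(h)\,q^{-2}\sum_{p\in A'}\big(q\,h(p)-1\big)\Big].$$
Each summand has mean $0$ and variance $q-1$. Distinct summands have nonpositive covariance, since two points lie on at most one of the $q^2$ lines. The sum therefore has second moment at most $q^3$. By Cauchy–Schwarz, $|D_i(E)-U(E)|\le q^{-1/2}$. This gives the stated bias, which is at most $1/k$ when $q\ge4k^2$.

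Finally, the restriction of a class to a shattered set of $q^2$ points contains a copy of $L_q$. So infinite VC dimension implies infinite opaque star number. ∎

**Lemma 3.** *Suppose each pair $(h,t)\in K\times\mathcal X^{k-1}$ is assigned a reply $a(h,t)\in[M]$. Suppose that for every $(h,x)\in K\times\mathcal X^k$ there is an $i$ such that all $h'\in K$ with $a(h',x_{-i})=a(h,x_{-i})$ satisfy $h'(x_i)=h(x_i)$. Then $\mathrm{os}(K)<\infty$.*

*Proof.* Take an opaque star of size $k$, label $y$ and bias $\eta$. Let $E_i$ be the set of $(h,x)$ such that every $h'\in K$ with $a(h',x_{-i})=a(h,x_{-i})$ has $h'(x_i)=y$. Splitting by the reply writes $E_i$ as a disjoint union of $M$ tests that are $i$-blind. We have $D_i(E_i)=0$, and the hypothesis gives $\sum_iD_0(E_i)\ge1$. Hence $\eta\ge1/(kM)$. ∎

For Example 1, the reply lists the answers to all queries on $t$, including the labels.

For Example 2 we use the simplex idea of [Mei93]. After adding a constant coordinate and renaming the dimension, write $h(x)=\mathbf 1[\langle w_h,x\rangle\ge0]$ with $w_h\in[-1,1]^d$. Put $k=d(d+1)+1$. Given $t$, consider the equations $\langle w,t_j\rangle=0$, $w_a=1$ and $w_a=-1$, for $j<k$ and $a\le d$. Call a set of $d$ of them a *basis* if it has a unique solution. The reply lists, by index, every family of bases such that $w_h$ is a convex combination of their solutions with all weights positive. The number of possible replies is bounded in terms of $d$.

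Given $(h,x)$, consider the polytope of all $w\in[-1,1]^d$ with $\langle w,x_j\rangle\ge0$ when $h(x_j)=1$, and $\langle w,x_j\rangle\le0$ otherwise. By Carathéodory's theorem, $w_h$ is a positive convex combination of at most $d+1$ of its vertices. Bases for these vertices use at most $d(d+1)$ examples, so they omit some $x_i$. The values of $\langle\cdot,x_i\rangle$ on these vertices are all nonnegative or all nonpositive. All their positive combinations therefore give $x_i$ the same label, and Lemma 3 applies.

### A.3 Omitted Preliminaries

Besides the theorems of Baire and Ramsey and standard concentration inequalities, we use the following results.

**Minimax [Fan53].** Let $\Lambda$ be a nonempty compact convex subset of a Hausdorff topological vector space, and let $\mathcal D$ be a nonempty convex set. If $G:\Lambda\times\mathcal D\to\mathbb R$ is affine in each argument and continuous in the first, then $\max_\lambda\inf_DG=\inf_D\max_\lambda G$.

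**Thresholds (Shelah and Hodges; see [ALMM19, Theorem 3]).** If $K$ has infinite Littlestone dimension, then for every $L$ there are $z_1,\dots,z_L\in\mathcal X$ and $g_1,\dots,g_L\in K$ with $g_a(z_c)=\mathbf 1[a\le c]$.

**Hilbert's Inequality [HLP52].** Finite real sequences $\alpha,\beta$ satisfy $\big|\sum_{u\ne v}\alpha_u\beta_v/(v-u)\big|\le\pi\|\alpha\|_2\|\beta\|_2$.

**Passive Learning.** From $m$ i.i.d. examples labeled by a member of a class of VC dimension $d$, the one-inclusion graph predictor has expected error at most $d/(m+1)$ [HLW94]. A class with no infinite VCL tree has a passive learner with expected error at most $C/m$ on every realizable distribution, where $C$ depends on the distribution [BHM+21].

## B From Learners to Pool Protocols

**Lemma 4.**

1. *If $\mathbb H$ has no infinite opaque tree, then $\overline{\mathbb H}$ is a countable union of classes of finite opaque star number.*
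2. *Let $\overline{\mathbb H}=\bigcup_{j\ge1}K_j$. If $\mathbb H$ has an infinite Littlestone, opaque, or VCL tree, then some $K_j$ has infinite Littlestone dimension, opaque star number, or VC dimension, respectively.*

*Proof.* For the first part, call a class *small* if it is a countable union of classes of finite opaque star number. For a labeling $\sigma$ of a finite set, let $[\sigma]$ be the set of its extensions in $\overline{\mathbb H}$. There are countably many $\sigma$, so the union $W$ of all small sets $[\sigma]$ is small.

Suppose $\overline{\mathbb H}$ is not small, so that $K^*=\overline{\mathbb H}\setminus W$ is nonempty. If $[\sigma]$ meets $K^*$, then $[\sigma]$ is not small, and therefore $\mathrm{os}([\sigma]\cap K^*)=\infty$.

We now build a tree, starting from the empty labeling. At a node $v$ of depth $d$ with accumulated labeling $\sigma$, use (2) to choose $S_v$ such that $F_v=([\sigma]\cap K^*)|_{S_v}$ has opaque star number at least $d$. For each $f\in F_v$, the set $[\sigma\cup f]$ again meets $K^*$, so the construction continues. Every finite path is realized in $\overline{\mathbb H}$, and hence in $\mathbb H$. This is an infinite opaque tree.

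For the second part, suppose the relevant parameter is finite for every $K_j$. From any node there is then a finite downward path that no member of $K_j$ realizes:

- In a Littlestone tree, use a subtree whose depth exceeds the Littlestone dimension of $K_j$.
- In the other two trees, descend to a node $v$ whose depth exceeds the parameter of $K_j$, and follow an edge in $F_v\setminus K_j|_{S_v}$.

Concatenate such paths for $j=1,2,\dots$. By compactness, some $h\in\overline{\mathbb H}$ realizes all of them. This $h$ lies in no $K_j$, a contradiction. ∎

**Lemma 5.** *Suppose that on every instance, a learner has $e_n\le R(n)$ for all large $n$. Then $\overline{\mathbb H}$ is a countable union of classes $K$, each with constants $C,n_0$ such that the following holds. For all $n\ge n_0$ and all $m$, some protocol $\Pi$ for pools of size $m$ satisfies*
$$\mathrm{err}(\Pi,K)\le C\,m\,R(n)$$
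*and shows no more examples than the learner may show at budget $n$.*

*Proof.* Fix $h\in\overline{\mathbb H}$. The distributions on $\mathcal X$ form a complete metric space under the $\ell^1$ distance. Consider the probability that the learner draws at most $j$ examples and errs on an independent test point. It is the integral of a fixed $[0,1]$-valued function against $\mu^{j+1}$, so it is continuous in $\mu$. Its supremum over $j$ is $e_n(h,\mu)$, which is therefore lower semicontinuous.

It follows that the sets
$$Q_{n_0}=\{\mu:e_n(h,\mu)\le R(n)\text{ for all }n\ge n_0\}$$
are closed. They cover the space, so by Baire's theorem one of them has nonempty interior. Hence there are a finitely supported $\mu_0$ with rational masses and a rational $\delta\in(0,1)$ such that
$$e_n\big(h,(1-\delta)\mu_0+\delta\nu\big)\le R(n)\quad\text{for all distributions $\nu$ and all }n\ge n_0. \tag{3}$$
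There are countably many triples $(n_0,\mu_0,\delta)$. For each triple, let $K$ be the set of $h\in\overline{\mathbb H}$ that satisfy (3). These classes cover $\overline{\mathbb H}$.

Fix a triple. Given a pool, use extra coins to generate an i.i.d. stream. Each term is drawn from $\mu_0$ with probability $1-\delta$, and is otherwise $x_i$ for a uniform $i\in[m]$. Simulate the learner on this stream.

When he shows a term taken from the pool, show it. When he shows a term drawn from $\mu_0$, name it by a fixed-length code for the support of $\mu_0$. A flag before each simulated step tells the expert which case applies. The total number of bits remains bounded. On the null event that the simulation draws forever, stop with an arbitrary output.

Finally, label the pool with the resulting classifier. Each wrong label contributes at least $\delta/m$ to its error. So (3) gives the claim with $C=1/\delta$. ∎

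## C Arbitrarily Fast Rates

The following upper bound is due to [HKMV22]. In our setting it has a short proof.

**Theorem 4.** *If $\mathbb H$ has no infinite Littlestone tree, then it has arbitrarily fast rates.*

*Proof.* An uncountable closed subset of $\{0,1\}^{\mathcal X}$ contains a nonempty perfect set. In a perfect set, every realized finite labeling has two extensions that disagree at some point, and iterating this gives an infinite Littlestone tree. So $\overline{\mathbb H}$ is countable. The expert sends the index of $h$ in unary, cut off after $n$ bits. The error is zero for all large $n$. ∎

### C.1 Littlestone trees rule out rates faster than exponential

**Lemma 6.** *If $K$ has infinite Littlestone dimension and $\Pi$ shows at most $n$ of $m$ examples, then $\mathrm{fail}(\Pi,K)\ge1-2^n/(m+1)$.*

*Proof.* By repeating an example at the end, assume that $\Pi$ shows exactly $n$ examples. Its *decisions* are the shown indices $i_1,\dots,i_n$, followed by the output.

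Take thresholds $g_a(z_c)=\mathbf 1[a\le c]$ with $a,c\in[L]$. Consider inputs $(g_a,(z_{c_1},\dots,z_{c_m}))$, where $c_1<\dots<c_m$ and $a$ differs from every $c_i$. The *position* of this input is $j=|\{i:c_i<a\}|$, and the correct output is $w_j=0^j1^{m-j}$. The input is determined by $j$ and the set $\{a,c_1,\dots,c_m\}$.

*Step 1: homogenization.* For a prefix $\sigma$ of a decision sequence, let $P_\sigma$ be the probability, on a given input, that the decisions begin with $\sigma$. Fix $\varepsilon>0$ and an integer $\ell\ge3$. Color each $(m+1)$-subset of $[L]$ by the values $\lfloor P_\sigma/\varepsilon\rfloor$, for all $\sigma$ and all $m+1$ positions.

The number of colors does not depend on $L$. For large $L$, Ramsey's theorem gives a homogeneous set of size $m+2\ell$. Let $p_\sigma(j)$ be the value of $P_\sigma$ at position $j$ on one fixed $(m+1)$-subset of it. Then every input of position $j$ from the homogeneous set has $|P_\sigma-p_\sigma(j)|\le\varepsilon$.

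*Step 2: an unread example has little influence.* Let $\sigma=(i_1,\dots,i_s,d)$, where $0\le s\le n$ and $d$ is the next decision. Let $i\in[m]\setminus\{i_1,\dots,i_s\}$. We claim that
$$|p_\sigma(i-1)-p_\sigma(i)|\le2\varepsilon+\frac{\pi N}{\ln\ell-1}. \tag{4}$$

Fix $c_1,\dots,c_{i-1}$ to be the first elements of the homogeneous set, and $c_{i+1},\dots,c_m$ to be the last. Between them, choose elements $a_1<b_1<\dots<a_\ell<b_\ell$ of the set. Let $M(u,v)$ be the value of $P_\sigma$ when $a=a_u$ and $c_i=b_v$. The position is $i-1$ if $u\le v$, and $i$ if $u>v$.

For a fixed seed, split the event that the decisions begin with $\sigma$ according to the record up to the decision $d$. By Lemma 1, this writes it as a disjoint union of at most $N$ tests that are $i$-blind. Each is a product set in $(u,v)$. Applying Hilbert's inequality to each and averaging over the seed gives
$$\Big|\sum_{u<v}\frac{M(u,v)-M(v,u)}{v-u}\Big|\le\pi N\ell.$$
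Every numerator is within $2\varepsilon$ of $p_\sigma(i-1)-p_\sigma(i)$, and $\sum_{u<v}1/(v-u)\ge\ell(\ln\ell-1)$. This proves (4).

*Step 3: counting.* Let $\varepsilon\to0$ and $\ell\to\infty$ along a sequence on which the finitely many numbers $p_\sigma(j)$ converge, and keep the same notation for the limits. For each $j$, they are the prefix probabilities of a distribution on decision sequences. This distribution outputs $w_j$ with probability at least $1-\mathrm{fail}(\Pi,K)$. By (4), $p_{(i_1,\dots,i_s,d)}(j)$ depends on $j$ only through the bits $\mathbf 1[j\ge i_1],\dots,\mathbf 1[j\ge i_s]$.

For $\beta\in\{0,1\}^n$, let $q_\beta(i_1,\dots,i_s,d)$ be this common value when the bits are $\beta_1,\dots,\beta_s$. Set it to $0$ if no $j$ gives those bits. Then
$$\sum_dq_\beta(d)=1,\qquad\sum_dq_\beta(i_1,\dots,i_s,d)\le q_\beta(i_1,\dots,i_s)\quad(1\le s\le n).$$
So $q_\beta$ sums to at most $1$ over complete decision sequences. Since the outputs $w_j$ are distinct,
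$$(m+1)\big(1-\mathrm{fail}(\Pi,K)\big)\le\sum_j\sum_{\mathbf i\in[m]^n}p_{(\mathbf i,w_j)}(j)\le\sum_\beta\sum_{j,\mathbf i}q_\beta(\mathbf i,w_j)\le2^n.\qquad∎$$

**Theorem 5.** *If $\mathbb H$ has an infinite Littlestone tree, then it forces every $R=o(2^{-n})$.*

*Proof.* Otherwise Lemma 5 applies, and by Lemma 4 one of its classes $K$ has infinite Littlestone dimension. With $m=2^{n+1}$, Lemma 6 gives $1/2\le C2^{n+1}R(n)$ for all large $n$. This is a contradiction. ∎

## D Exponential Rates

### D.1 Certificates

**Lemma 7.** *Let $\mathrm{os}(K)<k$. For $y\in\{0,1\}$ and $i\in[k]$, there are functions $\psi_i^y$ of the form (1) such that, for all $(h,x)\in K\times\mathcal X^k$:*

- *if $h(x_i)\ne y$, then $\psi_i^y(h,x)\le0$;*
- *if $h(x_1)=\dots=h(x_k)=y$, then $\max_i\psi_i^y(h,x)\ge1/k^2$.*

*Proof.* Fix $y$. Let $Z_0$ be the set of $(h,x)$ with all labels equal to $y$, and let $Z_i$ be the set with $h(x_i)\ne y$. If the label $y$ never occurs, take $\psi_i^y\equiv0$. If only $y$ occurs, take $\psi_i^y\equiv1$. We may now assume that $Z_0,\dots,Z_k$ are nonempty.

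The triples $(\xi,A,B)$ form the compact product space
$$\Omega=\{\pm1\}\times\{0,1\}^{\mathcal X^k}\times\{0,1\}^{K\times\mathcal X^{k-1}}.$$
Let $\Lambda$ be the set of $k$-tuples of Radon probability measures on $\Omega$. It is convex and weak-* compact. For $\lambda\in\Lambda$, put
$$\phi_i(h,x)=\int\xi\,\mathbf 1_A(x)\,\mathbf 1_B(h,x_{-i})\,d\lambda_i.$$
The integrand depends on three coordinates of $\Omega$, so $\phi_i(h,x)$ is continuous in $\lambda$.

Let $\mathcal D$ be the set of tuples $D=(D_0,\dots,D_k)$ in which $D_i$ is a finitely supported distribution on $Z_i$. Define
$$G(\lambda,D)=\sum_{i=1}^k\big(\mathbb E_{D_0}\phi_i-\mathbb E_{D_i}\phi_i\big).$$
No $D\in\mathcal D$ is an opaque star of bias $1/k$. So for each $D$, some $i$-blind test separates $D_0$ from $D_i$ by more than $1/k$. Use that test with the appropriate sign in position $i$, and empty tests elsewhere. This shows that $\max_\lambda G(\lambda,D)>1/k$.

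By the minimax theorem, a single $\lambda$ satisfies $G(\lambda,D)\ge1/k$ for all $D$. Set $c_i^y=\sup_{Z_i}\phi_i$ and $\psi_i^y=\phi_i-c_i^y$. The first property holds by definition. Taking each $D_i$ to be a point mass and passing to the suprema gives $\sum_i\psi_i^y\ge1/k$ on $Z_0$. This implies the second property. ∎

### D.2 Labeling a pool

**Lemma 8.** *Let $\mathrm{os}(K)<k$. For a suitable $J=J(k)$, LabelPool fails with probability at most $2m2^{-T}$ on every input in $K\times\mathcal X^m$. The numbers of shown examples and bits in a round depend only on $k$.*

*Proof.* In one round, each index has at most $2k\ell^{k-1}$ estimates. Apart from a known constant, each is an average of $J$ independent variables in $[-1,1]$. By Hoeffding's inequality we can choose $J$ so that the following holds. Given the past and the shown examples, all estimates for a given index are within $1/(3k^2)$ of their true values, except with probability $2^{-8}$.

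Say that $t=(t_1,\dots,t_\ell)$ *certifies* a point $z$ if, for some $u$ and $i$, the function $\psi_i^{h(z)}$ is at least $1/k^2$ on the tuple formed by inserting $z$ into position $i$ of $t_u$. Suppose the estimates for $j$ are accurate. Then the learner does not cast a wrong vote on $j$, by the first property in Lemma 7. If in addition $t$ certifies $x_j$, he casts the correct vote.

Condition on the past, and let $t_1,\dots,t_{\ell+1}$ be independent draws from the weighted pool. By the second property in Lemma 7, any $k$ of these terms with a common label include one that is certified by the remaining $\ell$ terms. So at most $2(k-1)$ terms are not certified by the others. By exchangeability, $t$ fails to certify $t_{\ell+1}$ with probability at most $2k/(\ell+1)\le1/32$. The expected fraction of the weight on which the learner abstains is therefore at most $1/32+2^{-8}\le1/15$.

It follows that the expected total weight at most doubles in each round, and ends at most $m2^T$. An index with at least $T/2$ abstentions has weight at least $4^T$. By Markov's inequality, such an index exists with probability at most $m2^{-T}$.

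In each round, a given index receives a wrong vote with conditional probability at most $2^{-8}$. By a union bound over sets of rounds, it receives at least $T/4$ wrong votes with probability at most $2^T(2^{-8})^{T/4}=2^{-T}$.

Outside these events, every index has more than $T/4$ correct votes and fewer than $T/4$ wrong ones. ∎

Taking $T=\lceil\log_2(2m/\gamma)\rceil$ proves the first part of Theorem 3.

### D.3 Exponential learning rates

**Theorem 6.** *If $\mathbb H$ has no infinite opaque tree, then some learner with $b(n)=n$ has $e_n\le Ce^{-cn}$ on every instance.*

*Proof.* By Lemma 4, write $\overline{\mathbb H}=\bigcup_jK_j$ with $\mathrm{os}(K_j)<\infty$. By Lemma 2, $K_j$ has finite VC dimension $d_j$. Let $C_j\ge1$ bound the total number of examples and bits in a round of LabelPool for $K_j$.

The expert sends, in unary, the least $j$ with $h\in K_j$. If $\lfloor n/2\rfloor$ bits do not suffice, the learner stops with an arbitrary classifier. Otherwise he sets $T=\lfloor n/(2C_j)\rfloor$ and runs LabelPool on the first $m=\lfloor2^{T/2}\rfloor$ examples of the stream. He passes the result to the one-inclusion graph predictor for $K_j$.

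Unless LabelPool fails, the output equals the predictor trained on the true labels. So for $n\ge2j$,
$$e_n\le2m2^{-T}+\frac{d_j}{m+1}\le(2+d_j)\,2^{-T/2}.\qquad∎$$

### D.4 Slower than exponential is not faster than $o(1/n)$

**Lemma 9.** *If $\mathrm{os}(K)=\infty$ and $\Pi$ shows at most $n$ of $m$ examples, then $\mathrm{fail}(\Pi,K)\ge\frac12(1-n/m)$.*

*Proof.* Write $\gamma=\mathrm{fail}(\Pi,K)$, and take an opaque star of size $m$, label $y$ and bias $\eta$. Let $E_i$ be the event that index $i$ is not shown and its output label is $y$. For a fixed seed, Lemma 1 writes $E_i$ as a disjoint union of at most $N$ tests that are $i$-blind. Under $D_i$, the event $E_i$ implies failure. Hence
$$\Pr_{D_0}[E_i]\le\Pr_{D_i}[E_i]+N\eta\le\gamma+N\eta.$$
Under $D_0$ all labels are $y$, so $\Pr_{D_0}[E_i]\ge\Pr_{D_0}[i\text{ is not shown}]-\gamma$. Averaging over $i$ gives $1-n/m\le2\gamma+N\eta$. Now let $\eta\to0$. ∎

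This proves the second part of Theorem 3.

**Theorem 7.** *If $\mathbb H$ has an infinite opaque tree, then it forces every $R=o(1/n)$.*

*Proof.* Otherwise Lemma 5 applies, and by Lemma 4 one of its classes has infinite opaque star number. With $m=2n$, Lemma 9 gives $1/4\le2CnR(n)$ for all large $n$. This is a contradiction. ∎

## E Sublinear Rates

The following upper bound is due to [HKMV24]. On a countable domain it is enough to avoid asking for the same label twice.

**Theorem 8.** *If $\mathbb H$ has no infinite VCL tree, then some learner using $n$ label queries has $e_n=o(1/n)$ on every instance.*

*Proof.* Split the stream into two independent streams. Let $V_m$ and $V'_m$ count the distinct values among their first $m$ terms. For $n\ge2$, let $\hat m$ be the largest $m\le n^{3/2}$ with $V_m\le n/2$. If $V'_{\hat m}\le n$, label the first $\hat m$ terms of the second stream and run the passive learner of [BHM+21]. Otherwise output any classifier.

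By McDiarmid's inequality, $\Pr[V'_m-V_m>n/2]\le e^{-n^2/(4m)}$. Since $\hat m$ is independent of the second stream, a union bound over $m$ gives
$$e_n\le C\,\mathbb E[1/\hat m]+n^{3/2}e^{-\sqrt n/4}.$$
We have $\mathbb EV_m\le\sum_x\min\{1,m\mu(x)\}=o(m)$, so $\hat m/n\to\infty$ in probability. Also $\hat m\ge\lfloor n/2\rfloor$. Bounded convergence gives $n\,\mathbb E[1/\hat m]\to0$. ∎

*Proof of Corollary 1.* The class of Example 3 has an infinite opaque tree. It has VC dimension two, so it has no infinite VCL tree. By Theorems 7 and 8, its optimal rate is $o(1/n)$.

Now suppose a learner shows at most $s(n)=e^{o(n)}$ examples and has exponentially decaying error on every instance. Then on every instance, $e_n\le1/(n\,s(n))$ for all large $n$. The proof of Lemma 5 does not use the value of the reading limit, so the lemma applies with this $R$. Taking $m=2s(n)$ and using Lemmas 4 and 9 gives $1/4\le2C/n$ for all large $n$, a contradiction. ∎

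### E.1 Slower than $o(1/n)$ is arbitrarily slow

**Lemma 10.** *If $K$ has infinite VC dimension and $\Pi$ shows at most $n$ of $m$ examples, then $\mathrm{err}(\Pi,K)\ge(m-n)/2$.*

*Proof.* Fix $\eta>0$. Lemma 2, with $k=1$ and large $q$, gives distributions $D_0,D_1$ on pairs $(f,p)\in L_q\times\mathbb F_q^2$. They differ by at most $\eta$ on every product set, and $f(p)=z$ under $D_z$.

Identify a set shattered by $K$ with $m$ disjoint copies of $\mathbb F_q^2$. For each tuple $(f_1,\dots,f_m)$ of lines, fix an $h\in K$ that restricts to $f_i$ on the $i$-th copy. Independently for each $i$, draw a uniform bit $z_i$ and a pair $(f_i,x_i)\sim D_{z_i}$ in the $i$-th copy. This defines a random input with $h(x_i)=z_i$.

Let $E_i^y$ be the event that $i$ is not shown and its output label is $y$. Condition on the seed and on all $(f_j,x_j)$ with $j\ne i$. By Lemma 1, $E_i^y$ is then a disjoint union of at most $N$ product sets in $(f_i,x_i)$. So its probabilities given $z_i=0$ and given $z_i=1$ differ by at most $N\eta$. Therefore
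$$\Pr[\text{label $i$ is wrong}]\ge\sum_y\tfrac12\Pr[E_i^y\mid z_i=1-y]\ge\tfrac12\Pr[i\text{ is not shown}]-N\eta.$$
Sum over $i$ and let $\eta\to0$. ∎

**Theorem 9.** *If $\mathbb H$ has an infinite VCL tree, then it forces every $R=o(1)$.*

*Proof.* Otherwise Lemma 5 applies, and by Lemma 4 one of its classes has infinite VC dimension. With $m=2n$, Lemma 10 gives $n/2\le2CnR(n)$ for all large $n$. This is a contradiction. ∎

Theorems 4–9 together prove Theorem 2.
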